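\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{ass}{\textbf{Assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\textbf{\textit{Proof:}} }
\newcommand{\epf}{\hfill$\square$}

\title{\LARGE\bf Finite-time model predictive control with plant-independent weights: a classification of quadratic stage costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Yuan, Zheng and Zuo showed that model predictive control (MPC) stabilizes every controllable single-input linear plant of order $n$ in finite time if the first $n$ stages are left out of a positive definite quadratic cost. The same weights serve all plants. This paper determines which stage weights do so for almost every plant, with any number of inputs. We consider positive semidefinite stage weights and a fixed or Riccati terminal weight, without equality constraints, such that the minimizer is unique for at least one plant. Finite-time stability holds for almost every plant if the kernels of the first weights are nested and their dimensions exceed $n$ by positive amounts that sum to $n$. Otherwise it fails for almost every plant, and no decay rate holds uniformly. In particular, a fixed finite-horizon cost of this class that stabilizes almost every plant must do so in finite time. We also determine when exceptional plants can be avoided, and prove finite-time convergence under convex constraints for nondecreasing weights with standard terminal conditions.
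\end{abstract}

\section{Introduction}

A linear discrete-time loop settles in finite time exactly when its closed-loop matrix is nilpotent. For a plant of order $n$, this imposes $n$ equations on the gain. One would therefore not expect a quadratic cost to produce finite-time convergence unless its weights were fitted to the plant. Classical optimization-based deadbeat designs use such a fit \cite{leden,oreilly}, and so does controller matching in model predictive control (MPC) \cite{matching}.

Nevertheless, some tunings need only the order of the plant. For single-input single-output plants, generalized predictive control is deadbeat when its horizons are chosen suitably from $n$ and the input is not weighted \cite{gpc}. In \cite{zhu24}, only the state predicted $n$ steps ahead is penalized. In \cite{zhu26}, ordinary stage costs are summed from step $n$ to infinity, which enlarges the feasible region under constraints. All of these are sufficient conditions. The multi-input design in \cite{zhu26} first decomposes the plant into single-input subsystems, so its weights depend on the plant again.

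Asymptotic stability with fixed weights is usually obtained from a terminal equality constraint \cite{kwon}, from a terminal weight computed for the plant \cite{mayne}, or from a horizon that is long enough for the plant \cite{primbs}. Inverse receding-horizon problems ask which weights explain a given law on one known plant \cite{jin}. To our knowledge, it has not been asked which weights give finite-time stability across a whole open set of plants.

In this paper, we answer that question for quadratic stage costs with a fixed or Riccati terminal weight. No equality constraints are imposed, and the minimizer is assumed unique for at least one plant. The main \emph{contributions} are as follows.
\begin{itemize}
\item The MPC is finite-time stable for a set of plants of positive measure if and only if the kernels of the weights form a \emph{staircase} (Definition~\ref{def}). For one input, this forces the rule of \cite{zhu26}: the first $n$ stages must be free.
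\item Every other cost allows closed-loop spectral radii above any $\gamma<1$, and arbitrarily large ones if the terminal weight is fixed.
\item With $m\le n$ inputs, one cost can serve \emph{all} plants with generic controllability indices if and only if $m$ divides $n$.
\item Nondecreasing staircase weights that end in a positive definite weight give constrained finite-time stabilization under the usual terminal conditions, whenever the minimizer is unique. No decomposition of the plant is needed.
\end{itemize}
Sufficiency follows from the familiar argument of shifting an optimal sequence. The main work is necessity, which we obtain by studying the MPC near uncontrollable plants. An exact example shows that the multi-input cost of \cite{zhu26} can fail to give finite-time convergence.

\section{Problem Formulation}

\subsection{Notation}

The dimensions $n,m\ge1$ are fixed. A \emph{plant} is a matrix $G=[A\ B]\in\R^{n\times(n+m)}$, with dynamics
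\begin{align}\label{plant}
x(k+1)=Ax(k)+Bu(k).
\end{align}
``Almost every'' refers to Lebesgue measure on these matrices. The set $\Sigma$ of stabilizable plants is open and has full measure. It is connected, since $A$ can be scaled to zero inside it.

We write $z=(x,u)$, $Ez=x$ and $\|z\|_W^2=z^TWz$. Predicted values carry subscripts, so a \emph{trajectory} is a sequence $z_i=(x_i,u_i)$ with $x_{i+1}=Gz_i$.

\subsection{Existing result on finite-time MPC}

For $m=1$ and $Q,R\succ0$, the cost in \cite{zhu26} is
\begin{align}\label{zhu}
\sum_{i=n}^{\infty}\left(\|x_i\|_Q^2+\|u_i\|_R^2\right).
\end{align}
For a controllable plant, exactly one input sequence makes \eqref{zhu} zero. Its first entry is the deadbeat feedback.

\subsection{Problem statement}

Fix $N\ge1$ and matrices $W_0,\dots,W_{N-1}\succeq0$ that do not depend on the plant. They may contain cross terms between state and input. The MPC minimizes
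\begin{align}\label{cost}
J(x_0,U)=\sum_{i=0}^{N-1}\|z_i\|_{W_i}^2+\|x_N\|_P^2
\end{align}
over $U=(u_0,\dots,u_{N-1})$, with $x_0=x(k)$, and applies $u_0$.

\begin{ass}\label{a1}
The terminal weight is either a constant matrix $P\succeq0$, or a real-analytic function $P(G)\succ0$ on $\Sigma$.
\end{ass}

The second option covers infinite-horizon costs, such as \eqref{zhu}, whose weights equal $\mathrm{diag}(Q,R)\succ0$ from stage $N$ on. In that case $P(G)$ is the stabilizing Riccati solution. It is analytic by the implicit function theorem, because the derivative of the Riccati equation in $P$ is the Lyapunov operator of a Schur matrix.

Put $Z_i=\ker W_i$ for $i<N$, and $Z_N=\ker P\times\{0\}$. Subtracting $\min_u\|(x_0,u)\|_{W_0}^2$ from \eqref{cost} does not change the minimizers. We suppose throughout that this has been done, so that
\begin{align}\label{norm}
EZ_0=\R^n.
\end{align}

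A plant is \emph{admissible} if $J(0,U)=0$ implies $U=0$. Equivalently, the Hessian $H$ of $J$ in $U$ is positive definite, and the minimizer is unique.

\begin{ass}\label{a2}
At least one plant is admissible.
\end{ass}

Admissibility depends on the weights only through the $Z_i$. It says that a matrix with polynomial entries in $G$ has full column rank. Under Assumption~\ref{a2}, the admissible plants thus form an open set of full measure. For these plants the MPC law is linear, $u=Kx$, and we put $F=A+BK$.

The \emph{objective} is to find all costs \eqref{cost} for which $F$ is nilpotent on a set of plants of positive measure.

\begin{remark}
Constraints that contain the origin in their interior are inactive near it. Nilpotency of $F$ is therefore also necessary for finite-time stability of the constrained MPC, by which we mean Lyapunov stability together with finite-time convergence from all nearby states.
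\end{remark}

\section{Main results}

\subsection{Staircase costs and trajectories of zero cost}

\begin{definition}\label{def}
The cost \eqref{cost} is a \emph{staircase} of depth $d\le N$ if
\begin{align}
&Z_0\supseteq Z_1\supseteq\dots\supseteq Z_{d-1},\label{nest}\\
&\rho_i:=\dim Z_i-n\ge1\quad(i<d),\qquad\sum_{i=0}^{d-1}\rho_i=n.\label{count}
\end{align}
\end{definition}

Here $\rho_i=m-\operatorname{rank}W_i$ is the number of inputs at stage $i$ minus the number of quantities penalized there. Consider the linear equations
\begin{align}\label{square}
z_i\in Z_i\quad(0\le i<d),\qquad x_d=0
\end{align}
for $u_0,\dots,u_{d-1}$, with $x_0$ given. They comprise $\sum_{i<d}(m-\rho_i)+n$ scalar equations in $md$ unknowns. Hence \eqref{square} is square exactly when $\sum_{i<d}\rho_i=n$.

For arbitrary subspaces $Z_i$, define
\begin{align*}
p_i=\dim(Z_i\cap\ker E),\qquad q_i=n-\dim EZ_i,
\end{align*}
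so that $\dim Z_i-n=p_i-q_i$. Define also
\begin{align}\label{rec}
r_0=0,\quad s_i=\max\{r_i-q_i,0\},\quad r_{i+1}=s_i+p_i.
\end{align}
These numbers count trajectories of zero cost. Let $L_j$ be the space of trajectories $(z_0,\dots,z_{j-1})\in Z_0\times\dots\times Z_{j-1}$ with $x_0=0$. Call $x_j$ the \emph{endpoint}, and let $L_0=\{0\}$ with endpoint zero. Let $M_j\subseteq L_j$ consist of those with endpoint in $EZ_j$. Then $\dim M_j\ge\dim L_j-q_j$ and $\dim L_{j+1}=\dim M_j+p_j$. By induction, every plant satisfies
\begin{align}\label{lower}
\dim L_j\ge r_j,\qquad\dim M_j\ge s_j.
\end{align}
The first lemma shows that a single time-invariant plant attains all these bounds, using no more states than the count requires.

\begin{lemma}\label{lem1}
Let $Z_0,\dots,Z_h$ be subspaces of $\R^{n+m}$, and suppose $r_j\le\nu\le n$ for all $j\le h$. Then there are a subspace $Y\subseteq\R^n$ of dimension $\nu$ and plants $G$ of arbitrarily small norm, with $\operatorname{im}G\subseteq Y$, such that for all $j\le h$,
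\begin{enumerate}
\item[1)] the endpoint map is injective on $L_j$;
\item[2)] $\dim L_j=r_j$ and $\dim M_j=s_j$.
\end{enumerate}
\end{lemma}

\pf
Choose a basis of $\R^n$ in general position, and use it as coordinates. The span $Y_r$ of its first $r$ vectors then satisfies $\dim(Y_r\cap EZ_j)=\max\{r-q_j,0\}$ for all $r$ and $j$. Put $Y=Y_\nu$. The space
\begin{align*}
V_j=\{z\in Z_j:\ Ez\in Y_{r_j}\}
\end{align*}
has dimension $s_j+p_j=r_{j+1}$.

Choose $\bar G$ with its last $n-\nu$ rows zero, such that for each $j<h$ its first $r_{j+1}$ rows are independent on $V_j$. This is possible because each of these finitely many conditions holds for almost every choice of the first $\nu$ rows. Set
\begin{align*}
G=D_\epsilon\bar G,\qquad D_\epsilon=\mathrm{diag}(\epsilon,\epsilon^2,\dots,\epsilon^n).
\end{align*}
We claim that, for small $\epsilon>0$, the endpoint map is injective on $L_j$, and its image $T_j(\epsilon)$ has dimension $r_j$ and tends to $Y_{r_j}$ as $\epsilon\to0$. This is clear for $j=0$. Assume it for $j$.

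The dimension of $T_j(\epsilon)\cap EZ_j$ is at least $s_j$. By upper semicontinuity it equals $s_j$ for small $\epsilon$, which gives $\dim M_j=s_j$. Hence
\begin{align*}
V_j(\epsilon)=\{z\in Z_j:\ Ez\in T_j(\epsilon)\}
\end{align*}
has dimension $r_{j+1}$. Every limit of these spaces lies in $V_j$, so $V_j(\epsilon)\to V_j$. Taking the last entry of a trajectory is a bijection from $L_{j+1}$ to $V_j(\epsilon)$.

If $j<h$, then $\bar G$ maps $V_j(\epsilon)$ injectively onto the column space of a matrix $[I_{r_{j+1}}\ C_\epsilon^T]^T$, with $C_\epsilon$ bounded. Apply $D_\epsilon$ and rescale the columns to restore the identity block. This multiplies the entry in row $a$ and column $b$ by $\epsilon^{a-b}$. Since $a>b$ throughout the lower block, that block tends to zero. The claim follows for $j+1$.
\epf

The second lemma shows that a failure of nesting can be detected from the sum of the closed-loop poles.

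\begin{lemma}\label{lem2}
Suppose that $r_d=n$, and that $r_i<n$ and $s_i\ge1$ for $1\le i<d$. Then \eqref{square} is square. If $Z_j\not\subseteq Z_{j-1}$ for some $1\le j<d$, there is a plant for which \eqref{square} is nonsingular and the resulting map $x_0\mapsto x_1$ has nonzero trace.
\end{lemma}

\pf
By \eqref{norm} and the hypothesis, $s_i=r_i-q_i$ for $0\le i<d$. Thus $r_{i+1}-r_i=\dim Z_i-n$, and summing shows that \eqref{square} is square.

\emph{Step 1: a plant of order $n-1$.} Choose a hyperplane $Z_j'$ of $Z_j$ containing $Z_j\cap Z_{j-1}$. Replacing $Z_j$ by $Z_j'$ either lowers $p_j$ by one or raises $q_j$ by one. Since $s_j,\dots,s_{d-1}\ge1$, it lowers each of $r_{j+1},\dots,r_d$ by one. Lemma~\ref{lem1} therefore applies to the modified subspaces with $h=d$ and $\nu=n-1$.

Write $x=(y,\xi)$ with $Y=\{\xi=0\}$. The plant of Lemma~\ref{lem1} restricts to $Y$ as $y_{i+1}=A'y_i+B'u_i$. Write $w=(y,u)$, and identify $w$ with $(y,0,u)$. For the restricted plant, the conditions
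\begin{align}\label{small}
w_i\in Z_i\quad(0\le i<d),\qquad y_d=0
\end{align}
are $md-1$ equations in $md$ unknowns. Requiring $w_j\in Z_j'$ adds one equation, and the resulting square system is nonsingular by Lemma~\ref{lem1}. This has two consequences.

First, \eqref{small} has a solution $\zeta(y_0)$ for every $y_0$, which we choose linear in $y_0$. Let $F'y_0$ be its state at step one. Second, the solutions with $y_0=0$ are the multiples of one trajectory $\hat w$, and $\hat w_j\notin Z_j'$. Therefore
\begin{align}\label{escape}
\hat w_j\notin Z_{j-1}.
\end{align}

\emph{Step 2: a weakly controlled mode.} For $\lambda\ne0$, $g\in\R^{n-1+m}$ and $\delta\ne0$, consider the plant
\begin{align*}
y_{i+1}=A'y_i+B'u_i,\qquad\xi_{i+1}=\lambda\xi_i+\delta g^Tw_i.
\end{align*}
Substitute $\xi=\delta\eta$, which does not change the trace. Then $\eta_{i+1}=\lambda\eta_i+g^Tw_i$, and \eqref{square} becomes
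\begin{align}\label{scaled}
(y_i,\delta\eta_i,u_i)\in Z_i,\quad y_d=0,\quad\lambda\eta_0+\phi(w)=0,
\end{align}
where $\phi(w)=\sum_{i<d}\lambda^{-i}g^Tw_i$. The coefficients of \eqref{scaled} are continuous at $\delta=0$. If $\phi(\hat w)\ne0$, the system at $\delta=0$ is nonsingular, with solution
\begin{align*}
w=\zeta(y_0)+c\,\hat w,\qquad c=-\frac{\lambda\eta_0+\phi(\zeta(y_0))}{\phi(\hat w)}.
\end{align*}
Here $y_1=F'y_0+c\,\hat y_1$ and $\eta_1=\lambda\eta_0+g^Tw_0$. The trace of $(y_0,\eta_0)\mapsto(y_1,\eta_1)$ is thus
\begin{align}\label{trace}
\tr F'-\frac{\phi(\zeta(\hat y_1))}{\phi(\hat w)}+\lambda-\frac{\lambda g^T\hat w_0}{\phi(\hat w)}.
\end{align}
Let $\sigma\hat w=(\hat w_1,\dots,\hat w_{d-1},0)$ be the shifted sequence. Since $\lambda(\phi(\hat w)-g^T\hat w_0)=\phi(\sigma\hat w)$, the trace \eqref{trace} equals
\begin{align*}
\frac{\phi(v)}{\phi(\hat w)},\qquad v=(\tr F')\hat w-\zeta(\hat y_1)+\sigma\hat w.
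\end{align*}
The sequence $v$ does not depend on $(\lambda,g)$. Moreover $v_{j-1}-\hat w_j\in Z_{j-1}$, so $v\ne0$ by \eqref{escape}. Hence $\phi(v)$ and $\phi(\hat w)$ are nonzero polynomials in $(\lambda^{-1},g)$. Choose $(\lambda,g)$ so that neither vanishes, and then take $\delta\ne0$ small.
\epf

\subsection{Classification of finite-time costs}

\begin{theorem}\label{thm1}
Consider the cost \eqref{cost} under Assumptions \ref{a1} and \ref{a2}.
\begin{enumerate}
\item[1)] If it is a staircase of depth $d$, then for every admissible plant the optimal cost is zero, the closed loop follows its prediction, and
\begin{align}\label{jordan}
\dim\ker F^j=\rho_0+\dots+\rho_{j-1},\quad1\le j\le d.
\end{align}
In particular, $F^d=0$.
\item[2)] If it is not a staircase, then for almost every plant $F$ is not nilpotent. Moreover, for each $\gamma<1$ there is a nonempty open set of controllable admissible plants on which the spectral radius of $F$ exceeds $\gamma$. If $P$ is constant, this holds for every real $\gamma$.
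\end{enumerate}
\end{theorem}

\pf
1) A solution of \eqref{square}, extended by zeros, has zero cost. For an admissible plant the square system \eqref{square} is therefore nonsingular, and its solution is the minimizer. By \eqref{nest}, the shifted sequence $(z_1,\dots,z_{d-1},0)$ solves \eqref{square} from $x_1$. So $x_i=F^ix_0$ and $F^d=0$.

For \eqref{jordan}, define
\begin{align*}
\Phi_j(z_0,\dots,z_{j-1})=(Gz_i-Ez_{i+1})_{0\le i<j},\qquad z_j:=0.
\end{align*}
Its kernel in $Z_0\times\dots\times Z_{j-1}$ consists of the optimal trajectories with $x_j=0$, so it is isomorphic to $\ker F^j$. For $j=d$, the domain has dimension $nd+n$ and the kernel has dimension $n$. Thus $\Phi_d$ is onto. Its last $j$ components show that $\Phi_j$ maps $Z_{d-j}\times\dots\times Z_{d-1}$ onto $\R^{nj}$. By \eqref{nest}, it also maps $Z_0\times\dots\times Z_{j-1}$ onto $\R^{nj}$, and \eqref{jordan} follows.

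2) For an admissible plant, $M_N=\{0\}$. The endpoint map is also injective on each $L_j$ with $j\le N$, because a trajectory ending at zero can be extended at no cost. By \eqref{lower}, $s_N=0$ and $r_j\le n$ for $j\le N$. Let $h\ge1$ be the first positive index with $s_h=0$.

\emph{Case A: $r_j<n$ for all $j\le h$.} Apply Lemma~\ref{lem1} with $\nu=n-1$, and use coordinates in which the last row of $G$ is zero. Take $G$ so small that $A$ is Schur. Now replace the last diagonal entry of $A$ by $\lambda$, and call the result $G_*$. Trajectories from the origin stay in $Y$ and are unchanged, so $M_h=\{0\}$ for $G_*$. We take $|\lambda|<1$, so that $G_*\in\Sigma$. If $P$ is constant, any real $\lambda$ is allowed.

Let $J_h$ be the sum of the first $h$ stage costs and the term $\min_u\|(x_h,u)\|_{W_h}^2$, which is read as $\|x_N\|_P^2$ if $h=N$. This quadratic form is continuous in the plant and satisfies $0\le J_h\le J$. Because $M_h=\{0\}$, its Hessian in $(u_0,\dots,u_{h-1})$ is positive definite at $G_*$, and hence uniformly so nearby. For admissible plants near $G_*$, the minimizer satisfies
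\begin{align*}
J_h(x_0,U^\ast)\le J(x_0,0)\le C\|x_0\|^2
\end{align*}
with a uniform constant $C$. It follows that $K$ is bounded on these plants.

As admissible plants tend to $G_*$, the matrices $F$ thus remain bounded, and their last row tends to $(0,\dots,0,\lambda)$. Every limit of $F$ has the eigenvalue $\lambda$. If $|\lambda|>\gamma$, the spectral radius therefore exceeds $\gamma$ for all admissible plants close enough to $G_*$. Controllable admissible plants are open and dense, so this gives the required open set.

\emph{Case B: there is a first $d\le h$ with $r_d=n$.} The hypotheses of Lemma~\ref{lem2} hold. If \eqref{nest} held, the numbers $\rho_i=r_{i+1}-r_i$ would be nonincreasing, with sum $n$ and with $\rho_{d-1}\ge1$. The cost would then be a staircase. Hence \eqref{nest} fails.

As in part 1), the square system \eqref{square} gives the minimizer for every admissible plant. So $\tr F$ is a rational function of $G$, and by Lemma~\ref{lem2} it is not identically zero. Choose a controllable admissible plant with $\tr F\ne0$. For $t\ne0$, the map $z_i\mapsto t^iz_i$ sends trajectories of $G$ to trajectories of $tG$ and preserves each $Z_i$. Consequently $tG$ is admissible and $F(tG)=tF(G)$. For large $t$ the spectral radius exceeds any given $\gamma$, and by continuity it does so on an open set.

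In both cases, $((\det H)F)^n$ extends to an analytic function on the connected set $\Sigma$ and is not identically zero. Its zero set therefore has measure zero.
\epf

\begin{corollary}\label{cor1}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item[1)] For $m=1$, the matrix $F$ is nilpotent on a set of plants of positive measure if and only if $N\ge n$ and $W_0=\dots=W_{n-1}=0$.
\item[2)] If $P$ is constant and the MPC stabilizes almost every plant, then the cost is a staircase, and every admissible plant settles in at most $n$ steps.
\end{enumerate}
\end{corollary}

\pf
For $m=1$, condition \eqref{count} forces $\rho_i=1$ and $d=n$. In general it forces $d\le n$. Both statements now follow from Theorem~\ref{thm1}.
\epf

Every staircase of subspaces actually occurs.

\begin{corollary}\label{cor2}
Let $Z_0,\dots,Z_{d-1}$ satisfy \eqref{norm}--\eqref{count}, and let $W_d,\dots,W_{N-1},P$ be positive definite. Then almost every plant is admissible and has $F^d=0$.
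\end{corollary}

\pf
By \eqref{norm} and \eqref{nest}, $q_i\le\dim Z_0-\dim Z_i<\rho_0$ for $i<d$. Induction in \eqref{rec} gives $r_i=\rho_0+\dots+\rho_{i-1}\le n$ for $i\le d$. Lemma~\ref{lem1}, with $\nu=n$, gives a plant whose endpoint map is injective on $L_d$. Zero cost forces $x_d=0$ and $u_i=0$ for $i\ge d$, so this plant is admissible. The argument of Theorem~\ref{thm1}, part 1), completes the proof.
\epf

\begin{remark}
Let $m\le n$ and $\mu=\lceil n/m\rceil$. Corollary~\ref{cor2} gives a direct multi-input form of \eqref{zhu}. Leave the first $\mu-1$ stages free, use \emph{any} weight of rank $m\mu-n$ at the next stage, and use positive definite weights afterwards. Then $\dim\ker F^j=\min\{jm,n\}$. If $A$ is invertible, the states that can be steered to zero in $j$ steps form a subspace of dimension at most $jm$. So, for almost every plant, the unconstrained law is time-optimal from every state.
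\end{remark}

\begin{remark}
Two familiar designs lie outside Theorem~\ref{thm1}. A terminal equality constraint can stabilize without giving finite-time convergence \cite{kwon}. Exponentially growing weights on an infinite horizon give a prescribed decay rate \cite{anderson}, but their terminal weight is not finite on all of $\Sigma$.
\end{remark}

\subsection{Exceptional multi-input plants}

For one input, \eqref{zhu} serves every controllable plant. We now ask whether the exceptional plants can also be removed when $m>1$.

Let $\kappa_1,\dots,\kappa_m\ge0$ be integers with sum $n$. A \emph{chain basis} is a basis $\{v_{j,l}:1\le j\le m,\ 0\le l\le\kappa_j\}$ of $\R^{n+m}$ in which the $v_{j,0}$ span $\ker E$. It defines a plant by
\begin{align}\label{chain}
Gv_{j,l}=Ev_{j,l+1}\quad(l<\kappa_j),\qquad Gv_{j,\kappa_j}=0.
\end{align}
By Brunovsk\'y's theorem \cite{brunovsky}, these are exactly the controllable plants with controllability indices $\kappa_j$. Each chain is a trajectory from the origin back to the origin. For $m\le n$, call a controllable plant \emph{regular} if its indices differ by at most one. Almost every plant is regular.

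\begin{theorem}\label{thm2}
Let $m\le n$, and consider costs satisfying Assumption~\ref{a1}. Say that a cost \emph{serves} a plant if the plant is admissible and $F$ is nilpotent.
\begin{enumerate}
\item[1)] One cost can serve all regular plants if and only if $\mu=n/m$ is an integer. Every such cost has $W_0=\dots=W_{\mu-1}=0$ and $EZ_\mu=\{0\}$.
\item[2)] One cost can serve all controllable plants with $\operatorname{rank}B=m$ if and only if $m=1$ or $m=n$.
\item[3)] Each controllable plant is served by some staircase whose depth is its largest controllability index.
\end{enumerate}
\end{theorem}

\pf
1) Suppose $n=m\mu$. Take $W_i=0$ for $i<\mu$, and all later weights positive definite. For a regular plant, $[A^{\mu-1}B,\dots,B]$ is nonsingular. The plant is thus admissible, and Theorem~\ref{thm1} applies.

Conversely, a cost that serves all regular plants is a staircase, of some depth $d$ with $md\ge n$. The smallest index of a regular plant is $\kappa=\lfloor n/m\rfloor$.

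Suppose $md>n$. Then $\kappa\le d-1$, so $\dim EZ_\kappa\ge n+1-m\ge\kappa$. Choose $v_{1,1},\dots,v_{1,\kappa}\in Z_\kappa$ with independent state parts, and choose $0\ne v_{1,0}\in Z_0\cap\ker E$. Complete these vectors to a chain basis with regular indices. By \eqref{nest}, the first chain has zero cost. The regular plant \eqref{chain} is then not admissible, a contradiction.

Hence $md=n$, which forces $W_i=0$ for $i<d$ and $\kappa=d$. If $EZ_d\ne\{0\}$, choose a chain basis with regular indices and $v_{1,d}\in Z_d$. The same contradiction results.

2) If $m=1$ or $m=n$, all these plants are regular. Otherwise, part 1) requires $n=m\mu$ with $\mu\ge2$, and $W_i=0$ for $i<\mu$. A plant with indices $\mu-1,\mu+1,\mu,\dots,\mu$ has $\operatorname{rank}B=m$. Its shortest chain has zero cost, so it is not admissible.

3) Take a chain basis of the plant, and put $d=\max_j\kappa_j$. For $i<d$, let $Z_i$ be spanned by all basis vectors except the $v_{j,\kappa_j}$ with $\kappa_j\le i$. Then $\rho_i=\#\{j:\kappa_j>i\}$, and \eqref{norm}--\eqref{count} hold. Take the later weights positive definite.

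Every trajectory from the origin has the form $z_i=\sum_{j,l}\omega_j(i-l)v_{j,l}$, with scalar sequences $\omega_j$ that vanish at negative times. The conditions $z_i\in Z_i$ give $\omega_j(i)=0$ for $i<d-\kappa_j$. The condition $x_d=0$ gives $\omega_j(i)=0$ for $d-\kappa_j\le i<d$. Hence the plant is admissible.
\epf

\begin{remark}
The construction in part 3) uses the classical idea of penalizing the outputs at the ends of the chains; see \cite{leden,oreilly}. By Theorem~\ref{thm1}, these weights need no retuning for almost every other plant of the same dimensions.
\end{remark}

\subsection{Extension to constrained systems}

Let $\mathcal X$, $\mathcal U$ and $\mathcal X_f$ be closed convex sets with the origin in their interiors. Minimize \eqref{cost} subject to
\begin{align}\label{con}
z_i\in\mathcal X\times\mathcal U\quad(0\le i<N),\qquad x_N\in\mathcal X_f.
\end{align}
We impose the usual terminal conditions \cite{mayne}: there is a gain $K_f$ such that, for $x\in\mathcal X_f$ and $z=(x,K_fx)$,
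\begin{align}\label{term}
\begin{split}
&z\in\mathcal X\times\mathcal U,\qquad Gz\in\mathcal X_f,\\
&\|Gz\|_P^2+\|z\|_{W_{N-1}}^2\le\|x\|_P^2.
\end{split}
\end{align}
Here the plant is fixed, and any $P\succeq0$ satisfying \eqref{term} may be used.

\begin{theorem}\label{thm3}
Let the cost be a staircase of depth $d$, with $W_0\preceq\dots\preceq W_{N-1}$ and $W_{N-1}\succ0$. Suppose that the plant is admissible, that \eqref{term} holds, and that \eqref{con} is feasible at $k=0$. Then
\begin{enumerate}
\item[1)] the optimization remains feasible for all $k$;
\item[2)] the origin is Lyapunov stable, and $x(k)=0$ for all sufficiently large $k$.
\end{enumerate}
\end{theorem}

\pf
1) Shift the optimal sequence $U^\ast(k)$ and append $K_fx_N^\ast(k)$. By \eqref{term}, the result $\tilde U(k+1)$ is feasible at time $k+1$.

2) Put $\Delta_i=W_i-W_{i-1}\succeq0$, with $W_{-1}=0$. By \eqref{term},
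\begin{align*}
J(x(k+1),\tilde U(k+1))\le J^\ast(k)-\sum_{i=0}^{N-1}\|z_i^\ast(k)\|_{\Delta_i}^2.
\end{align*}
Since $H\succ0$ and the feasible set is convex, the left side is at least $J^\ast(k+1)+c\|U^\ast(k+1)-\tilde U(k+1)\|^2$ for a constant $c>0$. Summing over $k$ gives
\begin{align*}
\|z_i^\ast(k)\|_{\Delta_i}\to0,\qquad U^\ast(k+1)-\tilde U(k+1)\to0.
\end{align*}
The two input sequences in the second limit act on the same initial state. Hence $z_i^\ast(k+1)-z_{i+1}^\ast(k)\to0$ for $i\le N-2$.

Let $z(k)=z_0^\ast(k)$ be the closed-loop pair. Iterating the last limit gives $z(k+i)-z_i^\ast(k)\to0$, so $\|z(k)\|_{\Delta_i}\to0$ for every $i<N$. Since $\sum_i\Delta_i=W_{N-1}\succ0$, we obtain $z(k)\to0$.

By the proof of Theorem~\ref{thm1}, part 1), the unconstrained law satisfies $F^d=0$. The set
\begin{align*}
\mathcal O=\{x:\ (F^ix,KF^ix)\in\mathcal X\times\mathcal U,\ 0\le i<d\}
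\end{align*}
is thus an $F$-invariant neighborhood of the origin. On $\mathcal O$ the unconstrained minimizer is feasible, so the MPC applies $u=Kx$. This proves stability. The state enters $\mathcal O$ at a finite time and is zero $d$ steps later.
\epf

\begin{remark}
Every staircase of subspaces admits such weights. Take $N>d$ and $W=\mathrm{diag}(Q,R)\succ0$. For $i<d$, set $\|z\|_{W_i}^2=\min_{v\in Z_i}\|z-v\|_W^2$, and set $W_i=W$ afterwards. The feasible region is that of conventional MPC with the constraints \eqref{con} and all $m$ inputs available.
\end{remark}

\section{Numerical examples}

Both examples are computed exactly.

\subsection{A cost with the right count but without nesting}

Let $n=m=N=2$ and $B=[b_1\ b_2]$, and write $u_i=(\alpha_i,\beta_i)$. The cost $\beta_0^2+\beta_1^2+\|x_2\|^2$ is a staircase with $\rho=(1,1)$. The cost
\begin{align*}
\beta_0^2+\alpha_1^2+\|x_2\|^2
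\end{align*}
satisfies \eqref{count} but not \eqref{nest}. If $\det[Ab_1\ b_2]\ne0$, its optimal value is zero, and every prediction reaches the origin in two steps. The first move is $\beta_0=0$ and $\alpha_0=-\det[A^2x_0\ b_2]/\det[Ab_1\ b_2]$. The Cayley--Hamilton theorem gives
\begin{align*}
\tr F=\frac{\det A\,\det B}{\det[Ab_1\ b_2]}.
\end{align*}
For $A=\mathrm{diag}(1,2)$ and $B=I$, we get $F=\mathrm{diag}(0,2)$. The controller always plans to use its second input at the next step, and never does.

\subsection{The multi-input cost of \cite{zhu26}}

Consider the plant with state $(a_i,y_i,y_{i+1})$ and dynamics
\begin{align*}
a_{i+1}=a_i+y_i+\alpha_i,\qquad y_{i+2}=\beta_i.
\end{align*}
It is already in the block triangular form used in \cite{zhu26}, with blocks of sizes $1$ and $2$. Take $N=3$, unit stage weights, and subsystem gains $1$ and $0$. The terminal weights prescribed there are $2$ and $\mathrm{diag}(1,2)$, and the cost is
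\begin{align}\label{ex}
a_1^2+\alpha_1^2+a_2^2+\alpha_2^2+2a_3^2+y_2^2+2y_3^2+3y_4^2.
\end{align}
For fixed $a_2$, the minimum is $\frac12(a_2-y_1)^2+\frac75a_2^2$, attained with $y_2=-\frac25a_2$. Thus $a_2=\frac5{19}y_1$ and
\begin{align*}
\beta_0=y_2=-\tfrac2{19}\,y_1.
\end{align*}
The closed loop has the eigenvalue $-2/19$, and a small eigenvector for it never reaches the origin. So \cite[Theorem~3]{zhu26} needs a further hypothesis when the blocks are coupled. The reason is that the input of the last block is also used to lower the cost of the first.

In \eqref{ex}, $W_0=0$ and $\operatorname{rank}W_1=2$, so $\rho_0=2$ and $\rho_1=0$. Deleting the single term $\alpha_1^2$ gives a staircase with $\rho=(2,1)$. The law becomes $\alpha_0=-a_0-y_0$, $\beta_0=0$, and $F^2=0$.

\section{Conclusion}

Under Assumptions \ref{a1} and \ref{a2}, plant-independent quadratic stage weights give finite-time MPC either for almost every plant or for almost none. The first case occurs exactly for staircase costs. For one input, this shows that the free initial stages of \cite{zhu26} are necessary. For several inputs, it gives a family of designs indexed by partitions of $n$ and nested subspaces, and these extend to convex constraints.

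The classification does not cover terms that couple different stages, such as penalties on input increments. Its necessity part also does not apply to structured families of plants of measure zero, for which other finite-time costs may exist.

\end{document}
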